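# Manipulability of Tolerant Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert announces a theory of a stochastic process with finitely many outcomes per period. If a test is unlikely to reject the truth and makes no use of the theory's predictions about the future, a strategic expert can pass it without knowing anything about the process. Some tests that do use those predictions cannot be passed in this way.

We show that this possibility disappears once the test must also pass theories that are almost true. Let $B$ increase to infinity, however slowly. Suppose that a Borel test, known to the expert, is unlikely to reject any theory that gets the probability of every $t$-period history right within a factor $B(t)$. Then the test can be ignorantly passed, whatever predictions it uses, and even if it rejects only at infinity. The conclusion fails for every bounded $B$.

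We also consider experts who claim only that each next-period distribution lies in a set, chosen from a compact family of closed convex sets. Among Borel tests that reject in finite time and are unlikely to reject true claims, a nonmanipulable one exists if and only if some two distributions lie in no common set of the family.

## 1. Introduction

A tester, Alice, wants to know whether a forecaster, Bob, understands the process that generates her data. She announces a test, and he then announces a theory. Olszewski and Sandroni (2008) prove that if the test is unlikely to reject the truth and is *future-independent* (it relies only on predictions about periods already observed), then an uninformed Bob can draw a theory at random that is likely to pass on every realization of the data.

There is a known way out. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009a) construct tests that inspect the entire theory and cannot be manipulated. Olszewski and Sandroni (2008, section 5.4) therefore ask how predictions about the distant future should be used.

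The guarantee that these tests give an honest expert presumes that he knows the process exactly. Alice would also want to retain an expert who is slightly wrong. We show that she cannot do so, in a rather weak sense of "slightly wrong," and still screen out the uninformed.

Call a test *tolerant* if it is likely to pass every theory whose probabilities of $t$-period histories are correct up to a factor $B(t)$. Alice may take $B(t)=1$ for as many periods as she likes and let it grow as slowly as she likes afterwards. Our main result, proposition 1, states that if $B$ is unbounded, every tolerant Borel test can be ignorantly passed. The test may use future and counterfactual predictions in any measurable way, and it may use infinitely many observations. Unboundedness of $B$ is also necessary.

The difficulty does not come from asking the good expert to report honestly. Proposition 2 shows that any Borel test that rejects in finite time and screens out the uninformed also screens out some strategic expert who has narrowed the first $t$ periods down to at most $B(t)$ candidate distributions, for every $t$.

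Some imperfections can nevertheless be forgiven. Proposition 3 treats experts who place each next-period distribution in a set drawn from a fixed vocabulary. Future-independent tests can screen when the vocabulary rules out a single distribution. Future-dependent tests can screen when it cannot accommodate some *pair* of distributions. Otherwise no Borel test that rejects in finite time can screen. For example, an expert whose forecasts of a binary outcome are always within $0.49$ of the truth can be told apart from an uninformed one. An expert who can always name two distributions, one of which is exactly right, cannot, however many outcomes there are.

Section 2 reviews earlier work, and sections 3 and 4 set up the model. Section 5 states the main result. Section 6 applies it to particular tests, section 7 treats vocabularies, and section 8 concludes. Proofs are in section 9.

## 2. Related literature

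### 2.1. Testing strategic experts

Foster and Vohra (1998) showed that calibration can be achieved without knowledge. The general impossibility theorems that followed restrict the form of the test. Olszewski and Sandroni (2008) assume future-independence. Shmaya (2008) allows Borel tests that decide at infinity, but they may use only the forecasts along the realized path. Olszewski and Sandroni (2009a, 2009b) treat tests that accept in finite time and tests with a bounded horizon. Proposition 1 has no such restriction, and strengthens the control of type I error instead.

The closest precedent in this respect is Pomatto, Al-Najjar and Sandroni (2014). They obtain manipulability when the test must pass all strongly nonatomic finitely additive opinions. Here all processes and randomizations are countably additive.

Positive results have been obtained by restricting the admissible theories, as in Olszewski and Sandroni (2009b) and Pomatto (2021), or by defining expertise as the ability to acquire information, as in Whitmeyer and Zhang (2026). The positive part of proposition 3(b) extends the nonmanipulable test of Olszewski and Sandroni (2009a) to imprecise reports, and borrows its idea of reading a deadline off the theory.

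### 2.2. Mathematical sources

Lemma 1 is the minimax step of Olszewski and Sandroni (2008). The passage from Borel sets to compact sets in lemmas 2 and 4 follows the proof of Choquet's (1954) capacitability theorem. Vovk and Shen (2010) applied that theorem to prequential probability. Lemma 4 is a measurable version of Frostman's (1935) lemma, and its first step resembles the increasing sets lemma (see Rogers (1970)). A related measurable choice of covers appears in Héra, Keleti and Máthé (2021). Proposition 3(c) uses the merging argument of Blackwell and Dubins (1962). For the role of the "larger number" game in failures of the minimax theorem, see Holzman (2023).

## 3. Basic Set-Up

Outcomes belong to a finite set $A$ with at least two elements. Let $H=\bigcup_{t\ge0}A^t$ be the set of finite histories and $\Omega=A^{\mathbb N}$ the set of paths. We write $|h|$ for the length of $h$, $s|t$ for the first $t$ outcomes of a path $s$, and $C(h)$ for the set of paths extending $h$. For $w\subseteq H$, let $C(w)=\bigcup_{h\in w}C(h)$.

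A *process* is a Borel probability $P$ on $\Omega$, and $P(h)$ stands for $P(C(h))$. A *theory* is a function $f:H\to\Delta(A)$ giving the distribution of the next outcome after each history. It induces a process $P^f$, and every process is induced by some theory. The set $F=\Delta(A)^H$ of theories is a compact metric space under pointwise convergence.

A *test* is a Borel set $T\subseteq F\times\Omega$. Its section $T(f)$ is the set of paths on which $f$ is rejected. It is a *rejection test* if $T(f)=C(w(f))$ for a Borel map $w:F\to\{0,1\}^H$, so that every rejection occurs at a finite date. These are the tests considered by Olszewski and Sandroni (2008).

Alice chooses $T$. Bob sees $T$ and announces a theory before any outcome is observed.

### 3.1. Example

Let $A=\{0,1\}$ and $0<\varepsilon<1/2$. Let $n(f)$ be the least $n$ such that, under $P^f$, the first 1 occurs in some period $k\ge n$ with probability at most $\varepsilon$. Alice rejects $f$ if the first 1 occurs in some period $k\ge n(f)$.

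The truth is rejected with probability at most $\varepsilon$. However Bob randomizes, $n(f)$ is finite, so a sufficiently late first 1 rejects him with probability close to one. This test, the basic component of the test of Olszewski and Sandroni (2009a), cannot be manipulated.

Now suppose that a single 1 occurs, in period $k-1$ or $k$ with equal probabilities. Bob's theory is correct except that it puts these probabilities at $1-\varepsilon$ and $\varepsilon$. He makes one mistake, in a period that may be very remote, and he is rejected half of the time. Alice can repair this particular defect. Proposition 1 says that she cannot repair all such defects and keep her test nonmanipulable.

## 4. Properties of Empirical Tests

A *margin* is a nondecreasing function $B:\{0,1,\dots\}\to[1,\infty)$.

**Definition 1.** *A theory $f$ is $B$-accurate for a process $P$ if*
$$\frac{P(h)}{B(|h|)}\le P^f(h)\le B(|h|)\,P(h)\qquad\text{for all }h\in H.$$

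**Definition 2.** *A test $T$ is $B$-tolerant at level $\varepsilon$ if $P(T(f))\le\varepsilon$ whenever $f$ is $B$-accurate for $P$.*

With $B\equiv1$ this is the usual requirement that the data-generating process be rejected with probability at most $\varepsilon$.

A *random generator of theories* is a Borel probability $\zeta$ on $F$. Let $\zeta_T(s)=\zeta(\{f:s\in T(f)\})$.

**Definition 3.** *A test $T$ can be ignorantly passed with probability $1-c$ if there is a $\zeta$ such that $\zeta_T(s)\le c$ for every path $s$. It is nonmanipulable if $\sup_s\zeta_T(s)=1$ for every $\zeta$.*

## 5. Main Result

**Proposition 1.** *Let $B$ be a margin.*

*(a) Suppose that $B$ is unbounded. Fix $\varepsilon\in[0,1)$ and $\delta\in(0,1-\varepsilon]$. Every test that is $B$-tolerant at level $\varepsilon$ can be ignorantly passed with probability $1-\varepsilon-\delta$.*

*(b) Suppose that $B$ is bounded. For every $\varepsilon>0$, some rejection test is $B$-tolerant at level $\varepsilon$ and nonmanipulable.*

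Part (b) follows from the known nonmanipulable tests, run at level $\varepsilon/\sup B$. The new statement is part (a). Its conclusion is that of Olszewski and Sandroni (2008), with nothing assumed about which predictions the test consults or when it decides.

### 5.1. An alternative perspective on proposition 1

Call a set $\mathcal K$ of processes *$B$-thin* if, for every $t$, its members induce at most $B(t)$ different distributions on $A^t$. An expert who knows that the truth lies in a $B$-thin set lacks at most $\log_2B(t)$ bits of information about the law of the first $t$ outcomes.

**Proposition 2.** *Let $B$ be an unbounded margin, $T$ a rejection test, and $c\in[0,1)$. Suppose that for every countable $B$-thin set $\mathcal K$ there is a $\zeta$ with*
$$\int P(T(f))\,d\zeta(f)\le c\qquad\text{for all }P\in\mathcal K.$$
*Then $T$ can be ignorantly passed with probability $1-c-\delta$, for every $\delta\in(0,1-c]$.*

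No control of type I error is assumed here, and the converse is immediate. So a rejection test is as hard for a completely uninformed expert as it is for the worst placed of the nearly informed ones.

In the contracting model of Olszewski and Sandroni (2008, section 5.1), Bob is paid for his theory, is penalized if it is rejected, and evaluates uncertainty by the worst case. Proposition 2 says that if all nearly informed experts accept the contract, then the uninformed expert accepts it at any strictly higher payment.

### 5.2. Remarks on the assumptions of proposition 1

Tolerance protects only very good forecasters. If $f$ is $B$-accurate for $P$, the relative entropy of $P$ with respect to $P^f$ over the first $t$ periods is at most $\log B(t)$. With two outcomes, Pinsker's inequality then bounds the expected *sum* of the first $t$ squared forecast errors by $\frac12\log B(t)$. Hence proposition 1 applies to any test that passes all theories whose cumulative relative entropy stays below a given nonnegative function increasing to infinity.

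Future-independence and tolerance are different assumptions, and proposition 1 does not contain the theorem of Olszewski and Sandroni (2008). As in that theorem, Bob must know the test. Our proof relies on measurability and gives no algorithm for finding $\zeta$.

### 5.3. Intuition of proposition 1

In the example, Nature defeats Bob by following one process for longer than he expected and then deviating. The main step of the proof shows that, against a measurable rejection test, this is her only advantage, although she may use it repeatedly.

Consider an auxiliary game in which Nature writes an infinite list of processes. Before each new entry Bob names a date, and the entry must nearly coincide with an earlier one up to that date. When the list is complete, Bob chooses a theory. Lemma 2 shows that if he can always find a theory that is likely to pass under every process on the list, then he can ignorantly pass the test.

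Against a tolerant test, he can. He announces a mixture that gives the $n$th entry weight $2^{-n-1}$. This understates its probabilities by a factor of at most $2^{n+1}$, and the entry cannot be distinguished from earlier ones until the date that he named. So he names a date by which $B$ exceeds $2^{n+1}$. A separate argument, lemma 4, reduces tolerant tests that decide at infinity to rejection tests.

## 6. Empirical tests

Tolerance is compatible with powerful tests. We give three examples.

*Calibration.* Let $A=\{0,1\}$, and reject unless the average difference between forecasts and outcomes tends to zero. Under $P^f$, a given deviation at date $t$ has probability exponentially small in $t$, by Azuma's inequality. By the Borel–Cantelli lemma, the test is $B$-tolerant at level 0 for every subexponential $B$.

*Likelihood tests.* Let $f\mapsto R_f$ be any Borel map that assigns an alternative process to each theory. Reject at $h$ if
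$$\varepsilon R_f(h)>B(|h|)P^f(h).$$
If $f$ is $B$-accurate for $P$, then $P(h)\le\varepsilon R_f(h)$ at each such history. Summing over the minimal ones shows that the test is $B$-tolerant at level $\varepsilon$. Olszewski and Sandroni (2009a, section 4.1) construct a nonmanipulable likelihood test. By proposition 1, letting the critical value drift to infinity at any rate makes every Borel likelihood test manipulable.

*Tests that spend their error on a schedule.* For a rejection test, let $\tau_f$ be the first date $t$ with $s|t\in w(f)$.

**Corollary 1.** *Suppose that a rejection test satisfies $P^f(T(f))\le\varepsilon<1$ for all $f$, and that*
$$\sup_{f}P^f(t<\tau_f<\infty)\longrightarrow0\quad\text{as }t\to\infty.$$
*Then it can be ignorantly passed with probability $1-\varepsilon-\delta$, for every $\delta\in(0,1-\varepsilon]$.*

So Alice cannot screen if she commits to any vanishing bound on the probability of a late false rejection, even though her test may run forever and use the entire theory.

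## 7. Coarse theories

We now let Bob say less. A *vocabulary* $\mathcal C$ is a nonempty family of nonempty closed convex subsets of $\Delta(A)$, called *claims*, that is compact in the Hausdorff metric. A *coarse theory* is a function $g:H\to\mathcal C$. It is *true* for $P$ if $P=P^f$ for some $f$ with $f(h)\in g(h)$ for all $h$.

Tests and random generators are defined as before, with $\mathcal C^H$ in place of $F$. A test is *$\varepsilon$-valid* if $P(T(g))\le\varepsilon$ whenever $g$ is true for $P$. A rejection test is *future-independent* if whether $g$ has been rejected by date $t$ depends on $g$ only through its claims at histories shorter than $t$.

**Proposition 3.** *Fix a vocabulary, $\varepsilon\in(0,1)$ and $\delta\in(0,1-\varepsilon]$.*

*(a) If some distribution belongs to no claim, then some $\varepsilon$-valid future-independent rejection test is nonmanipulable.*

*(b) Suppose that every distribution belongs to a claim, but some two distributions belong to no common claim. Then every $\varepsilon$-valid future-independent rejection test can be ignorantly passed with probability $1-\varepsilon-\delta$. However, there is an $\varepsilon$-valid rejection test $T$ such that, for every $\zeta$, $\zeta_T(s)=1$ outside a first-category set of paths.*

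*(c) If every two distributions belong to a common claim, then every $\varepsilon$-valid rejection test can be ignorantly passed with probability $1-\varepsilon-\delta$.*

The vocabulary of singletons falls under (b), which then restates the results of Olszewski and Sandroni (2008, 2009a). The binary vocabulary of intervals $[x-\eta,x+\eta]\cap[0,1]$, $x\in[0,1]$, also falls under (b) for every $\eta<1/2$. Thus Alice can forgive an error of $0.49$ in every period. The theories protected in proposition 1 are far better on average, but may occasionally be badly wrong.

The vocabulary of line segments falls under (c). This covers an expert who names two candidates for each next-period distribution.

Finally, suppose that there are $d$ outcomes, and Bob claims that he can always name one whose probability is at most $\alpha$. Case (a) holds if and only if $\alpha<1/d$. Two distributions share no claim when each outcome has probability above $\alpha$ under one of them, and this is possible if and only if $\alpha<1/\lceil d/2\rceil$. With 100 outcomes, future-independent tests can screen for $\alpha<1\%$, future-dependent tests are needed for $1\%\le\alpha<2\%$, and no rejection test can screen for $\alpha\ge2\%$.

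## 8. Conclusion

A Borel test that is known to the expert cannot be both nonmanipulable and tolerant of an unbounded margin of error, however slowly that margin grows. Access to the entire theory does not help. What predictions about the distant future do buy can be stated exactly for coarse theories: they let a rejection test exploit restrictions on pairs of distributions, and nothing beyond pairs.

We have not shown that propositions 2 and 3(c) extend to tests that decide only at infinity.

## 9. Proofs

Let $\|P-Q\|=\sup_E|P(E)-Q(E)|$, and let $\|P-Q\|_t$ be the same supremum over events determined by the first $t$ outcomes. Then $\|P-Q\|=\sup_t\|P-Q\|_t$. Let $P\oplus_tf$ be the process that follows $P$ for $t$ periods and the theory $f$ afterwards. We have
$$\|P\oplus_tf-P^f\|=\|P-P^f\|_t.\tag{9.1}$$

Let $\mathcal N=\mathbb N^{\mathbb N}$. Put $N(m_1,\dots,m_j)=\{x\in\mathcal N:x_i\le m_i\text{ for }i\le j\}$, which is the increasing union over $k$ of the sets $N(m_1,\dots,m_j,k)$. For an infinite sequence $m$, let $N(m)=\bigcap_jN(m_1,\dots,m_j)$. We use two standard facts.

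**(F1)** Every nonempty Borel subset of a Polish space is a continuous image of $\mathcal N$ (Kechris (1995), Theorem 13.7).

**(F2)** $N(m)$ is compact, and every sequence $x^j\in N(m_1,\dots,m_j)$ has a subsequence that converges to a point of $N(m)$.

A *loss* on a Polish space $Z$ is a function $u:Z\times H\to[0,1]$ that is Borel in $z$ and does not decrease when $h$ is extended. Write $u(z,s)=\sup_tu(z,s|t)$ and $u(z,P)=\int u(z,s)\,dP(s)$. The loss of a rejection test is the indicator that $h$ has a prefix in $w(f)$. For this loss, $u(f,P)=P(T(f))$.

**Lemma 1.** *Let $u$ be a loss on a compact metric space $K$, continuous in its first argument. Suppose that for every process $P$ some $z\in K$ has $u(z,P)\le c$. Then some $\xi\in\Delta(K)$ satisfies $\int u(z,s)\,d\xi(z)\le c$ for all paths $s$.*

**Proof:** Let $D_t$ be the set of $\xi$ with $\int u(z,h)\,d\xi\le c$ for all $h\in A^t$. The vectors $(\int u(z,h)\,d\xi)_{h\in A^t}$ form a compact convex set. If $D_t$ were empty, strict separation from $(-\infty,c]^{A^t}$ would give $\mu\in\Delta(A^t)$ with $\sum_h\mu(h)u(z,h)>c$ for all $z$. Any process extending $\mu$ would then contradict the hypothesis.

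So the $D_t$ are nonempty, closed and decreasing in the compact space $\Delta(K)$. Take $\xi$ in their intersection and apply monotone convergence. ∎

A *program* is a rule that produces a process $P_0$ and, given any positive integers ("dates") $t_1,\dots,t_n$, a process $P_n$ such that
$$\|P_n-P_{i(n)}\|_{t_n}\le1/t_n\qquad\text{for some }i(n)<n.\tag{9.2}$$
Here $P_i$ is the process produced from $t_1,\dots,t_i$. A program and an infinite sequence of dates determine a *list* $P_0,P_1,\dots$.

**Lemma 2.** *Let $u$ be a loss on a Polish space $Z$. Suppose that for every program there are a sequence of dates and a $z\in Z$ such that $u(z,P_n)\le c$ for all $n$. Then some $\xi\in\Delta(Z)$ satisfies $\int u(z,s)\,d\xi(z)\le c$ for all paths $s$.*

**Proof:** Call $Y\subseteq Z$ *sufficient* if the hypothesis holds with $z$ restricted to $Y$.

*Step 1. If an increasing union $\bigcup_kY_k$ is sufficient, then so is some $Y_k$.*

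Suppose that no $Y_k$ is sufficient. For each $k$ there is then a program $\sigma_k$ such that, for all dates and all $z\in Y_k$, some process $P$ on its list has $u(z,P)>c$. Let $Q_k$ be the first process of $\sigma_k$. Passing to a subsequence, which does not change the union, we may assume that $Q_k$ converges weakly to a process $Q$. That is, $\|Q_k-Q\|_t\to0$ for every $t$.

Partition the positive integers into infinite sets $I_1,I_2,\dots$, and define a program as follows. Start with $P_0=Q$. At the first stage $n$ in $I_j$, take the least $k_j\ge j$ with $\|Q_{k_j}-Q\|_{t_n}\le1/t_n$, and put $P_n=Q_{k_j}$. At the later stages in $I_j$, continue $\sigma_{k_j}$, using the dates named at those stages. Condition (9.2) holds at every stage.

Whatever the dates, the processes indexed by $I_j$ form a complete list of $\sigma_{k_j}$. Every $z\in\bigcup_kY_k$ belongs to $Y_{k_j}$ for large $j$, so $u(z,P_n)>c$ for some $n$. Hence the union is not sufficient.

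*Step 2.* The graph of $z\mapsto u(z,\cdot)$ is a Borel subset of $Z\times[0,1]^H$. By (F1) there is a continuous surjection $x\mapsto z_x$ from $\mathcal N$ onto $Z$ such that $x\mapsto u(z_x,h)$ is continuous for every $h$. By step 1, we can choose $m_1,m_2,\dots$ successively so that each set $\{z_x:x\in N(m_1,\dots,m_j)\}$ is sufficient.

Fix a process $P$. The program that always produces $P$ yields points $x^j\in N(m_1,\dots,m_j)$ with $u(z_{x^j},P)\le c$. The function
$$x\mapsto u(z_x,P)=\sup_t\sum_{h\in A^t}P(h)\,u(z_x,h)$$
is lower semicontinuous. By (F2), some $x\in N(m)$ has $u(z_x,P)\le c$.

Lemma 1 now applies to $K=N(m)$. The image of the resulting measure under $x\mapsto z_x$ is the required $\xi$. ∎

**Lemma 3.** *Fix a program, an unbounded margin $B$, and $\eta>0$. There are dates and processes $Q_0,Q_1,\dots$ such that $\|Q_n-P_n\|\le\eta$ for all $n$, the set $\{Q_n\}$ is $B$-thin, and $Q=\sum_{n\ge0}2^{-n-1}Q_n$ satisfies*
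$$Q_n(h)\le B(|h|)\,Q(h)\qquad\text{for all }n\text{ and }h.$$

**Proof:** Choose $t_1<t_2<\cdots$ with $\sum_n1/t_n\le\eta$ and $B(t_n)\ge2^{n+1}$. Let $f_n$ be a theory that induces $P_n$. Put $Q_0=P_0$ and $Q_n=Q_{i(n)}\oplus_{t_n}f_n$. By (9.1) and (9.2),
$$\|Q_n-P_n\|\le\|Q_{i(n)}-P_{i(n)}\|+1/t_n.$$
By induction, $\|Q_n-P_n\|\le\sum_{j\le n}1/t_j\le\eta$.

Fix $t$, and let $r$ be the number of dates smaller than $t$. If $n>r$, then $Q_n$ agrees with $Q_{i(n)}$ on $A^t$. So every $Q_n$ agrees on $A^t$ with one of $Q_0,\dots,Q_r$.

If $r=0$, all the $Q_n$ agree with $Q$ on $A^t$, and both claims hold at $t$. If $r\ge1$, then $B(t)\ge2^{r+1}$. This bounds the number $r+1$ of distributions. It also gives the inequality, because each of $Q_0,\dots,Q_r$ has weight at least $2^{-r-1}$ in $Q$. ∎

**Lemma 4.** *Let $B$ be an unbounded margin with $B(0)=1$. Suppose that a test $T$ satisfies $P(T(f))\le\varepsilon$ whenever $P(h)\le B(|h|)P^f(h)$ for all $h$. Then for every $\eta>0$ there is a Borel map $w:F\to\{0,1\}^H$ such that, for all $f$,*
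$$T(f)\subseteq C(w(f))\qquad\text{and}\qquad\sum_{h\in w(f)}\sqrt{B(|h|)}\,P^f(h)\le\varepsilon+\eta.$$

**Proof:** For $\theta\in(0,1]$, the *$\theta$-cost* of $w\subseteq H$ at $f$ is $\sum_{h\in w}B(|h|)^\theta P^f(h)$. Call a set $R\subseteq F\times\Omega$ *$(\theta,a)$-small* if there is a Borel map $w$ such that, for every $f$, the section $R(f)$ lies in $C(w(f))$ and $w(f)$ has $\theta$-cost at most $a$. We must show that $T$ is $(1/2,\varepsilon+\eta)$-small.

*Step 1. If $\theta<\theta'$ and $a>a'>0$, an increasing union of $(\theta',a')$-small sets $R_k$ is $(\theta,a)$-small.*

Let $w_k$ be the map for $R_k$. Enumerate $H$, and define $w_\infty(f)$ one history at a time, so that infinitely many of the sets $w_k(f)$ agree with all decisions made so far. Include a history whenever this is possible. The map $w_\infty$ is Borel. Every finite subset of $w_\infty(f)$ lies in some $w_k(f)$, so $w_\infty(f)$ has $\theta'$-cost, and hence $\theta$-cost, at most $a'$.

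For $j\ge1$, choose $d_j$ with $a'B(d_j)^{\theta-\theta'}\le2^{-j}(a-a')$. Let $k_j(f)$ be the least $k\ge j$ such that $w_k(f)$ and $w_\infty(f)$ contain the same histories of length less than $d_j$. Put
$$w(f)=\bigcup_{j\ge1}w_{k_j(f)}(f).$$
This map is Borel, and it covers $\bigcup_kR_k$ because $k_j(f)\ge j$. The members of $w_{k_j(f)}(f)$ outside $w_\infty(f)$ have length at least $d_j$, so their $\theta$-cost is at most $2^{-j}(a-a')$. The total $\theta$-cost of $w(f)$ is therefore at most $a$.

*Step 2. If $a>\varepsilon$, every compact $K\subseteq T$ lies in an open $(1,a)$-small set.*

Fix $f$, and let $\kappa(h)=B(|h|)P^f(h)$. Note that $\sum_{x\in A}\kappa(hx)\ge\kappa(h)$.

Fix $n$. For $|h|=n$, let $v_n(h)=\kappa(h)$ if $C(h)$ meets $K(f)$, and $v_n(h)=0$ otherwise. For shorter histories let
$$v_n(h)=\min\Big\{\kappa(h),\ \sum_xv_n(hx)\Big\}.$$
Then $v_n(\emptyset)\le1$ is the least 1-cost of a cover of $K(f)$ by histories of length at most $n$.

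We construct a process $P_n\le\kappa$, starting from $P_n(\emptyset)=1=\kappa(\emptyset)$. Suppose that $|h|<n$ and $P_n(h)\le\kappa(h)$. If $P_n(h)\le\sum_xv_n(hx)$, split this mass so that $P_n(hx)\le v_n(hx)$ for all $x$. Otherwise split it so that $v_n(hx)\le P_n(hx)\le\kappa(hx)$ for all $x$. After date $n$, follow $f$. In both cases,
$$\sum_x\min\{P_n(hx),v_n(hx)\}\ge\min\{P_n(h),v_n(h)\}.$$
Summing level by level gives $P_n(K^n)\ge v_n(\emptyset)$, where $K^n$ is the union of the cylinders of length $n$ that meet $K(f)$.

The sets $K^n$ are clopen and decrease to $K(f)$. If $v_n(\emptyset)\ge a$ for all $n$, a weak limit point $P$ of the $P_n$ would satisfy $P\le\kappa$ and $P(K(f))\ge a>\varepsilon$, contrary to the hypothesis. So some finite set of histories covers $K(f)$ at 1-cost less than $a$.

The same finite set works for all theories near $f$, because $K$ is compact and the cost is continuous in the theory. Hence there are closed sets $D_1,\dots,D_r$ covering $F$ and finite sets $w_1,\dots,w_r$ such that $w_i$ works throughout $D_i$. The complement of $\bigcup_iD_i\times(\Omega\setminus C(w_i))$ is open and contains $K$. It is $(1,a)$-small, as is seen by assigning to each theory the set $w_i$ of the first $D_i$ that contains it.

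*Step 3.* Suppose that $T$ is not $(1/2,\varepsilon+\eta)$-small. By (F1), $T=\pi(\mathcal N)$ for a continuous $\pi$. Choose
$$1/2=\theta_0<\theta_1<\cdots<1,\qquad\varepsilon+\eta=a_0>a_1>\cdots>\varepsilon+\eta/2.$$
By step 1, we can choose $m_1,m_2,\dots$ so that, for every $j$, the set $\pi(N(m_1,\dots,m_j))$ is not $(\theta_j,a_j)$-small.

By step 2, the compact set $\pi(N(m))$ lies in an open $(1,\varepsilon+\eta/2)$-small set. By (F2), this open set contains $\pi(N(m_1,\dots,m_j))$ for some $j$. That set is then $(\theta_j,a_j)$-small, a contradiction. ∎

### 9.1. Proof of proposition 1

(a) Fix $\eta\in(0,1)$ with $\varepsilon/(1-\eta)+2\eta\le\varepsilon+\delta$. Choose $t_0\ge1$ with $B(t_0)\ge1/\eta$. Let $B'(t)=1$ for $t<t_0$ and $B'(t)=B(t)$ for $t\ge t_0$.

Suppose that $P(h)\le B'(|h|)P^f(h)$ for all $h$. Then $P$ and $P^f$ agree on histories shorter than $t_0$, and $f$ is $B$-accurate for $(1-\eta)P+\eta P^f$. Tolerance gives $P(T(f))\le\varepsilon/(1-\eta)$.

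By lemma 4, there is a rejection test $T'\supseteq T$ such that
$$P(T'(f))\le c:=\frac{\varepsilon}{1-\eta}+\eta\quad\text{whenever }P(h)\le\sqrt{B'(|h|)}\,P^f(h)\text{ for all }h.$$

Given a program, apply lemma 3 with the margin $\sqrt{B'}$, and let $f$ be a theory that induces $Q$. Then $Q_n(T'(f))\le c$, and so $P_n(T'(f))\le c+\eta$, for every $n$. Lemma 2, applied to the loss of $T'$, gives a $\zeta$ with
$$\zeta_T(s)\le\zeta_{T'}(s)\le c+\eta\le\varepsilon+\delta\qquad\text{for all }s.$$

(b) Let $M=\sup B$. If $f$ is $B$-accurate for $P$, then $P\le MP^f$ on all Borel sets. So it suffices to take a nonmanipulable rejection test with $P^f(T(f))\le\varepsilon/M$ for all $f$. One is provided by Olszewski and Sandroni (2009a, Corollary 1) for two outcomes, and by proposition 3(b) with singleton claims in general. ∎

### 9.2. Proof of proposition 2 and corollary 1

For proposition 2, let $Z=\Delta(F)$ and
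$$u(\zeta,h)=\zeta(\{f:h\text{ has a prefix in }w(f)\}).$$
This is a loss, with $u(\zeta,s)=\zeta_T(s)$ and $u(\zeta,P)=\int P(T(f))\,d\zeta(f)$.

Given a program, apply lemma 3 with $\eta=\delta$. By hypothesis, some $\zeta$ has $u(\zeta,Q_n)\le c$, and so $u(\zeta,P_n)\le c+\delta$, for all $n$. Lemma 2 gives $\xi\in\Delta(\Delta(F))$ with $\int\zeta_T(s)\,d\xi(\zeta)\le c+\delta$ for all $s$. Bob draws $\zeta$ from $\xi$ and then $f$ from $\zeta$. ∎

For corollary 1, choose $d_1<d_2<\cdots$ with $P^f(d_j<\tau_f<\infty)\le4^{-j}\delta/2$ for all $f$. Let $B(t)=1$ for $t\le d_1$ and $B(t)=2^j$ for $d_j<t\le d_{j+1}$. If $f$ is $B$-accurate for $P$, then
$$P(T(f))\le P^f(\tau_f\le d_1)+\sum_{j\ge1}2^jP^f(d_j<\tau_f\le d_{j+1})\le\varepsilon+\delta/2.$$
Apply proposition 1(a) with $\varepsilon+\delta/2$ and $\delta/2$. ∎

### 9.3. Proof of proposition 3

We first describe some bets. Distances in $\Delta(A)$ are Euclidean, and $\mathbf 1_x$ is the point mass at $x$. Suppose that $\operatorname{dist}(p,C)\ge\gamma>0$. Let $c^*$ be the point of $C$ nearest to $p$, and put
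$$X(x)=\frac{p-c^*}{|p-c^*|}\cdot(\mathbf 1_x-c^*),\qquad e(x)=1+\frac\gamma8X(x).$$
Then $|X|\le2$ and $e\in[1/2,3/2]$. The mean of $X$ is at most 0 under every member of $C$, and at least $\gamma$ under $p$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\sum_xc(x)e(x)\le1\ \text{ for all }c\in C,\qquad\sum_xp(x)\log e(x)\ge\gamma^2/16.$$
The function $e$ depends continuously on $C$.

Given a coarse theory $g$, define the *$p$-wealth* as follows. It starts at 1. At each history $h$ with $\operatorname{dist}(p,g(h))\ge\gamma$ a bet is placed, and the wealth is multiplied by $e(x)$, where $x$ is the next outcome. At other histories it is unchanged. It has two properties.

**(W1)** If $g$ is true for $P$, the $p$-wealth is a nonnegative $P$-supermartingale. So it ever reaches $a$ with probability at most $1/a$. The same holds if betting begins at a stopping time.

**(W2)** If outcomes are i.i.d. with law $p$ from some date on, the $p$-wealth tends to infinity almost surely on the event that infinitely many bets are placed. This is the strong law for martingales with bounded increments.

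**Proof of (a).** Let $p$ belong to no claim. By compactness, there is $\gamma>0$ with $\operatorname{dist}(p,C)\ge\gamma$ for all claims $C$. Reject when the $p$-wealth reaches $1/\varepsilon$. This test is future-independent, and it is $\varepsilon$-valid by (W1). By (W2), it rejects every $g$ almost surely when outcomes are i.i.d. with law $p$. By Fubini's theorem, it is nonmanipulable.

**Proof of (b), first statement.** This is the argument of Olszewski and Sandroni (2008). Choose finite sets $R_t\subseteq\Delta(A)$ that are $\delta2^{-t-1}$-dense in total variation, and let $K=\prod_hR_{|h|}$. Coupling period by period shows that every process is within $\delta$ of $P^f$ for some $f\in K$.

Assign to each grid point a claim that contains it. This turns each $f\in K$ into a coarse theory $g_f$ that is true for $P^f$. By future-independence, the loss of the test at $(g_f,h)$ is continuous in $f$. Lemma 1 applies with $c=\varepsilon+\delta$.

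**Proof of (b), second statement.** Let $p$ and $q$ belong to no common claim. By compactness, and after moving $p$ slightly, we may assume that $\rho=\min_xp(x)>0$ and that, for some $\gamma>0$, every claim is at distance at least $\gamma$ from $p$ or from $q$. So at every history a $p$-bet or a $q$-bet is placed.

Let $\Pi$ be the i.i.d. process with law $p$. Let $\Pi_k$ draw the first $k$ outcomes independently from $p$ and the rest independently from $q$. Given $\alpha,\eta\in(0,1)$, we construct an $\alpha$-valid rejection test $T_{\alpha,\eta}$ such that
$$\liminf_{k\to\infty}\Pi_k(T_{\alpha,\eta}(g))\ge1-2\eta\qquad\text{for every }g.\tag{9.3}$$

Choose an integer $L$ with $L\gamma^2/32\ge\log(3/\alpha)$ and $L/(L\gamma^2/32)^2\le\eta$. Call a history *active* if a $p$-bet is placed there and the $p$-wealth has not yet reached $3/\alpha$. By (W2), $\Pi$-almost every path has only finitely many active prefixes. Let $n(g)$ be the least $n$ such that
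$$\Pi(\text{some prefix of length at least }n\text{ is active})\le\eta\rho^L.$$

Let $\sigma(s)$ be the first date $t\ge n(g)$ at which $s|t$ has an active extension of length exactly $t+L$. For fixed $g$, this is a stopping time. Given $\sigma=t$, that extension is realized with $\Pi$-probability at least $\rho^L$. Therefore $\Pi(\sigma<\infty)\le\eta$.

The test $T_{\alpha,\eta}$ rejects as soon as one of the following reaches $3/\alpha$:

1. the $p$-wealth;
2. the $q$-wealth;
3. the $q$-wealth with betting begun at date $\sigma$.

These conditions are Borel in $g$, and (W1) shows that the test is $\alpha$-valid. To prove (9.3), let $k\ge n(g)+L$ and consider three events.

- The event $\{\sigma<k\}$ is determined by the first $k$ outcomes. So its $\Pi_k$-probability is at most $\eta$.

- On $\{\sigma=\infty\}$, no prefix of length at least $n(g)+L$ is active. Either rule 1 rejects, or a $q$-bet is placed in every late period. In the latter case rule 2 rejects $\Pi_k$-almost surely, by (W2).

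- On $\{k\le\sigma<\infty\}$, none of the prefixes of lengths $\sigma,\dots,\sigma+L-1$ is active. Indeed, an active prefix of length $t'$ in this range would give $\sigma\le t'-L<\sigma$. So either rule 1 rejects, or $q$-bets are placed in all these $L$ periods.

In the last case, given the first $\sigma$ outcomes, the remaining ones are i.i.d. with law $q$. Let $S$ be the sum, over these $L$ periods, of the changes in log $q$-wealth minus their conditional means. Its conditional variance is at most $L$. If all $L$ bets are placed, log $q$-wealth rises by at least $L\gamma^2/16+S$. By Chebyshev's inequality and the choice of $L$, the conditional probability that neither rule 1 nor rule 3 rejects is at most $\eta$. This proves (9.3). By Fatou's lemma, $\sup_s\zeta_{T_{\alpha,\eta}}(s)\ge1-2\eta$ for every $\zeta$.

Finally, choose levels $\alpha_{h,j}>0$, for $h\in H$ and $j\ge2$, that sum to $\varepsilon$. After each history $h$, and for each $j$, run $T_{\alpha_{h,j},1/j}$ on the continuation of the data and of $g$. Let $T$ reject when any of these tests does. It is an $\varepsilon$-valid rejection test.

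For every $\zeta$, the function $\zeta_T$ has supremum 1 on every cylinder. It is also lower semicontinuous, since each $T(g)$ is open. So each set $\{s:\zeta_T(s)>1-1/j\}$ is open and dense, and $\zeta_T=1$ on their intersection.

**Proof of (c).** We use the following form of the Blackwell–Dubins theorem. If $R\ll P^{\bar f}$, then
$$\|R\oplus_t\bar f-R\|\longrightarrow0.\tag{9.4}$$
Indeed, the density of $R\oplus_t\bar f$ with respect to $P^{\bar f}$ is the conditional expectation of $dR/dP^{\bar f}$ given the first $t$ outcomes, and it converges to $dR/dP^{\bar f}$ in $L^1$.

Fix a program. We choose dates and theories in stages, revising the theories as we go. At the end of stage $n$ we will have theories $f_0,\dots,f_n$ and a date $t_{n+1}\ge2^{n+2}/\delta$ such that:

(i) $\|P^{f_j}-P_j\|\le\delta(1-2^{-n})$ for all $j\le n$;

(ii) $f_0,\dots,f_n$ coincide at all histories of length at least $t_{n+1}$;

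(iii) at each history, $f_0,\dots,f_n$ take at most two different values.

At stage 0, let $f_0$ induce $P_0$, and choose any $t_1\ge4/\delta$.

At stage $n\ge1$, the date $t_n$ produces $P_n$ and $i(n)$. Let $f_n$ copy $f_{i(n)}$ at histories shorter than $t_n$, and copy a theory that induces $P_n$ at the others. By (9.1), (9.2) and (i),
$$\|P^{f_n}-P_n\|\le\delta(1-2^{-n+1})+\delta2^{-n-1}.$$
Property (iii) still holds. Before date $t_n$ no new value is introduced, and from $t_n$ on the earlier theories coincide.

Let $\bar f$ induce the average of $P^{f_0},\dots,P^{f_n}$. By (9.4), we can choose $t_{n+1}>t_n$ with $t_{n+1}\ge2^{n+2}/\delta$ such that replacing each $f_j$ by $\bar f$, at all histories of length at least $t_{n+1}$, moves each $P^{f_j}$ by at most $\delta2^{-n-1}$. Make these replacements. Properties (i)–(iii) now hold for $n$.

At any given history, each $f_j$ is revised only finitely often. So it converges to a theory $f_j^\infty$. By (i), $\|P^{f_j^\infty}-P_j\|_t\le\delta$ for every $t$, and hence $\|P^{f_j^\infty}-P_j\|\le\delta$. By (iii), the theories $f_j^\infty$, $j\ge0$, take at most two values at each history $h$. Let $g(h)$ be a claim that contains both.

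The coarse theory $g$ is true for every $P^{f_j^\infty}$. Therefore $P_j(T(g))\le\varepsilon+\delta$ for all $j$. Lemma 2, with $Z=\mathcal C^H$ and the loss of $T$, completes the proof. ∎
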